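\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Horizon-free particle filtering with chopthin resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Error bounds for the likelihood and smoothing estimates of a particle filter usually grow with the number of steps, because every resampling adds noise. We show that chopthin resampling, with pivotal sampling in its thinning step, avoids this. Suppose that the expected future weight varies by at most a factor $\kappa$ between paths, and that the permitted weight ratio $\eta$ is at least $5\kappa$. Then resampling adds no more variance in total than propagating the particles does. With $N$ particles, squared errors are of order $\eta\kappa(1+\cI)/N$ for any number of steps. Here $\cI$ is a sum of conditional $\chi^2$ divergences, which for bounded one-step density ratios is comparable to the Kullback--Leibler divergence of the target from the proposal. In every such model the leading term of the variance is optimal, up to a factor depending only on the ratios, among all unbiased schemes with bounded weight ratio. Unequal weights are essential. Over models with $\kappa=4$ and $\cI\le2$, every scheme that resamples to equal weights, with any adaptive trigger, has worst-case squared error at least of order $(N\log N)^{-2/3}$.
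\end{abstract}

\section{Introduction}

A particle filter moves $N$ weighted particles through $T$ steps and resamples them to keep the weights from degenerating. The standard schemes return equal weights \cite{DCM}. They are run either at every step or when a trigger, such as the effective sample size (ESS), calls for it.

Gandy and Lau \cite{GL} proposed a scheme, chopthin, that only bounds the ratio between the weights by a constant $\eta$. It splits heavy particles, randomly deletes light ones and leaves the others alone. Related devices are the weight windows of particle transport \cite{Booth}, the thinning rule of \cite{FC} and the branching filters of \cite{Kou}. Chopthin had smaller errors than the standard schemes in the simulations of \cite{GL}, and its authors attributed this to the unequal weights. It has since been treated within conditional sequential Monte Carlo \cite{FJLM} and used to preserve lineages in language model decoding \cite{AAKP}. We know of no theorem that says what it gains over a whole run.

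The existing theory charges for every step. Under mixing conditions, the relative variance of the likelihood estimate is $O(T/N)$ once $N$ is of order $T$ \cite{CDG}. Analyses of adaptive resampling lead to the same number of particles \cite{WLH,HR}. For generation guided by an approximate value function, Golowich et al.\ \cite{Gol} bound the sampling error by $O(T/\sqrt N)$ under an average-case condition. When the approximation is uniformly within a constant factor, their improved sampler uses $N$ of order $T\log T$. They also show that, in the worst case over such models, $N$ has to grow with $T$ for every method without look-ahead. The dependence on $T$ can be removed in special settings, such as nearly exact value functions \cite{Gol,ZL}, annealing with idealised mixing \cite{Syed} or fine discretisations of a bounded potential \cite{CSSV}.

Importance sampling without resampling has no such dependence. However, it typically needs about $\exp(\KL)$ particles, where $\KL$ is the Kullback--Leibler divergence of the target from the proposal \cite{CD}.

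In this article we show that chopthin needs only of order $1+\KL$ particles, however large $T$ is. This holds whenever the one-step density ratios are bounded, the intermediate weights are correct up to a bounded factor $\kappa$, and $\eta\ge5\kappa$. The errors in the intermediate weights may change arbitrarily from step to step. The bound is non-asymptotic and covers the likelihood and all bounded functions of the whole path. We make one change to the algorithm: its thinning step uses pivotal instead of systematic sampling.

The reason is as follows. Since $N$ is fixed, every deletion is matched by a split. Multiply each weight by the (unknown) expected future weight of its particle and consider the sum of the squares of these products. A split lowers this sum by more than the noise of a deletion. Only the propagation of the particles can replenish it, so the resampling noise is bounded by the propagation noise.

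We also show that no equal-weight scheme has such a guarantee. Whatever its trigger, and however it correlates the offspring counts, its worst-case error has a polynomially worse rate in $N$. This proves a strong form of the explanation offered in \cite{GL}.

Section \ref{sec:alg} describes the algorithm and analyses a single resampling step. Section \ref{sec:main} contains the main bound. In Section \ref{sec:opt} we compare chopthin with all unbiased schemes, and in Section \ref{sec:equal} we prove the lower bound for equal weights. The assumptions are discussed in Section \ref{sec:disc}.

\section{The Algorithm}\label{sec:alg}

A resampling step replaces particle $i$, of weight $w_i\ge0$, by $c_i$ copies of total weight $\wh w_i$, for $i=1,\dots,N$. We write $\wt w_k$ for the weight of the $k$th new particle and $I_k$ for its parent. The four requirements of \cite{GL} are:
\begin{enumerate}[(i)]
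\item $\wh w_i$ has mean $w_i$, given everything that happened before the step;
\item $\sum_i c_i=N$;
\item $\sum_i\wh w_i=\sum_i w_i$;
\item $\max_k\wt w_k\le\eta\min_k\wt w_k$.
\end{enumerate}

Let $\eta\ge4$ and let $\{x\}=x-\lfloor x\rfloor$. Chopthin is based on the function
\[
h_a^\eta(w)=\begin{cases} w/a & \text{if } w<a,\\ 1&\text{if } a\le w<\eta a/2,\\ 2w/(\eta a)&\text{if } w\ge \eta a/2.\end{cases}
\]
Algorithm \ref{alg:ct} is the algorithm of \cite{GL}, except that Steps 2 and 3 choose the surviving light particles by pivotal sampling \cite{DT}; see \cite{GCW} for its use in resampling. The threshold $a$ exists by continuity and can be found with expected effort $O(N)$ \cite[Lemma 1]{GL}. The other steps also have effort $O(N)$.

\begin{algorithm}[tb]
\caption{Chopthin with pivotal thinning}\label{alg:ct}
\DontPrintSemicolon
\KwIn{weights $w_1,\dots,w_N\ge0$, not all zero; ratio $\eta\ge4$}
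\nl Find $a>0$ such that the numbers $h_i=h_a^\eta(w_i)$ sum to $N$\;
Let $L=\{i:w_i<a\}$ and $U=\{i:w_i\ge a\}$, and let $q_i=h_i$ for $i\in L$\;
\nl \While{two indices $i\ne j$ in $L$ have $q_i,q_j\in(0,1)$}{
 let $\alpha=\min(1-q_i,q_j)$ and $\beta=\min(q_i,1-q_j)$\;
 let $\epsilon=\alpha$ with probability $\beta/(\alpha+\beta)$ and $\epsilon=-\beta$ otherwise\;
 replace $(q_i,q_j)$ by $(q_i+\epsilon,q_j-\epsilon)$\;}
\nl If some $q_i\in(0,1)$ remains, round it to $1$ with probability $q_i$ and to $0$ otherwise\;
Let $\epsilon^*$ be the amount added to $q_i$ by this rounding ($\epsilon^*=0$ if there is none)\;
For $i\in L$ let $c_i=q_i$ and $\wh w_i=aq_i$\tcp*{Thin}
\nl Let $s=\sum_{i\in U}\{h_i\}$, and for $i\in U$ let $\theta_i=\{h_i\}/s$ ($\theta_i=0$ if $s=0$) and $e_i=\{h_i\}-\epsilon^*\theta_i$\;
By systematic sampling, round each $e_i$ up or down to an integer $m_i$, keeping their sum\;
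For $i\in U$ let $c_i=\lfloor h_i\rfloor+m_i$ and $\wh w_i=w_i-a\epsilon^*\theta_i$\tcp*{Chop}
\Return{$c_i$ copies of particle $i$, each of weight $\wh w_i/c_i$, for $i=1,\dots,N$}\;
\end{algorithm}

The first lemma confirms (i)--(iv). It also shows that the pieces of a split particle are heavy.

\begin{lemma}\label{lem:basic}
Algorithm \ref{alg:ct} satisfies (i)--(iv). If $c_i\ge2$ then $\wh w_i/c_i\ge\eta a/4$.
\end{lemma}
\begin{proof}
The number $\sum_{i\in L}h_i+s$ is an integer. Hence $s>0$ whenever a fractional $q_i$ remains in Step 3, and $(\theta_i)$ is then a probability vector. Every $\epsilon$, and $\epsilon^*$, has conditional mean zero. This gives (i) and (iii). The number
\[
n_U=s-\epsilon^*=N-\sum_{i\in L}c_i-\sum_{i\in U}\lfloor h_i\rfloor
\]
is an integer greater than $-1$, and $e_i=n_U\theta_i\in[0,2)$. So the $m_i$ are well defined and sum to $n_U$, which gives (ii).

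Survivors in $L$ have weight $a$. Particles with $h_i=1$ are unchanged and have weight in $[a,\eta a/2]$. Now suppose $h_i>1$, and put $k=\lfloor h_i\rfloor\ge1$ and $\lambda=\eta/2$. Then
\[
\wh w_i/a=\lambda k+(\lambda-1)\{h_i\}+e_i,\qquad c_i=k+m_i .
\]
If $m_i\le1$, then $\wh w_i/(ac_i)\ge\lambda k/(k+1)\ge\lambda/2$. If $m_i=2$, then $e_i>1$ and $n_U\ge2$. Thus $s>n_U-1\ge n_U/2$ and $\{h_i\}=e_is/n_U>1/2$, so $\wh w_i/(ac_i)\ge\lambda(k+1/2)/(k+2)\ge\lambda/2$.

For the upper bound, $m_i=0$ implies $e_i<1$ and so $\wh w_i/a\le\lambda(k+1)\le2\lambda c_i$. If $m_i\ge1$, then $\wh w_i/a\le\lambda(k+1)+1\le2\lambda c_i$. Hence $\wh w_i/c_i\in[\eta a/4,\eta a]$, and all new weights lie in $[a,\eta a]$.
\end{proof}

Let $D=\sum_{i\in L}(1-h_i)$ be the expected number of deleted particles. The next lemma shows that $a^2D$ controls both the noise of the step and the decrease in the sum of squared weights.

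\begin{lemma}\label{lem:step}
Fix the input of Algorithm \ref{alg:ct} and real numbers $g_1,\dots,g_N$. Then
\begin{equation}\label{eq:noise}
\Var\Big(\sum_i\wh w_ig_i\Big)\le a^2D\,\big(\max_ig_i-\min_ig_i\big)^2 .
\end{equation}
If $0<b\le g_i\le\kappa b$ for all $i$ and $\eta\ge5\kappa$, then
\begin{equation}\label{eq:gain}
\E\sum_k(\wt w_kg_{I_k})^2\le\sum_i(w_ig_i)^2-\kappa^2b^2a^2D .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\wh w/a$ is the final value of a martingale that starts at $w/a$. Its $n$th increment has the form $\epsilon_n(\delta_i-\nu)$, where $\delta_i$ is the unit vector of some $i\in L$ and $\nu$ is a probability vector with $\nu_i=0$. Indeed, $\nu=\delta_j$ in Step 2 and $\nu=\theta$ for the increment $\epsilon^*$. Each increment changes some coordinate in $L$ by $\epsilon_n$, and these coordinates end in $\{0,1\}$. By orthogonality of the increments,
\[
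\sum_n\E\epsilon_n^2\le\sum_{i\in L}\Var(c_i)=\sum_{i\in L}h_i(1-h_i)\le D .
\]
As $|g_i-\sum_j\nu_jg_j|\le\max g-\min g$, this proves \eqref{eq:noise}. As $\|\delta_i-\nu\|_2^2\le2$, it also gives $\sum_i\Var(\wh w_i)\le2a^2D$. Therefore
\[
\E\sum_i(\wh w_ig_i)^2\le\sum_i(w_ig_i)^2+2\kappa^2b^2a^2D .
\]
Dividing $\wh w_i$ into $c_i$ equal parts lowers $(\wh w_ig_i)^2$ by $(\wh w_i/c_i)^2g_i^2c_i(c_i-1)$. By Lemma \ref{lem:basic}, this is at least $\eta^2a^2b^2(c_i-1)/8$ for $i\in U$. By (ii), $\sum_{i\in U}(c_i-1)$ is the number of deleted particles, which has mean $D$. The expected net decrease is thus at least $(\eta^2/8-2\kappa^2)b^2a^2D\ge\kappa^2b^2a^2D$.
\end{proof}

\section{An Error Bound Free of the Horizon}\label{sec:main}

\subsection{The Model}

Under the proposal law $\mathbb M$, a path $X_{1:T}$ is generated by kernels $M_t(x_{1:t-1},dx_t)$ on arbitrary measurable spaces. Given potentials $G_t(x_{1:t})\ge0$, the likelihood $Z$ and the target $\pi$ are
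\[
Z=\E_{\mathbb M}\prod_{t=1}^TG_t\in(0,\infty),\qquad d\pi=\frac1Z\prod_{t=1}^TG_t\,d\mathbb M .
\]
The expected future weight, or look-ahead function, is
\[
H_t(x_{1:t})=\frac1Z\E_{\mathbb M}\Big(\prod_{s>t}G_s\,\Big|\,x_{1:t}\Big).
\]
We take it to be finite, and note that $H_0=1$ and $H_T=1/Z$. Our assumption is that there are constants $b_t>0$ and $\kappa\ge1$ with
\begin{equation}\label{eq:A}
b_t\le H_t\le\kappa b_t\qquad\text{for all }t. \tag{A}
\end{equation}
The algorithm uses neither $H_t$ nor $b_t$. For hidden Markov models, \eqref{eq:A} holds uniformly in $T$ under the usual strong mixing conditions \cite{DM}. In guided generation, $G_t$ is a ratio of successive approximate value functions, and \eqref{eq:A} holds with $\kappa=C^2$ if these are within a factor $C$ of the exact ones.

The transition kernels of $\pi$ are $R_tM_t$, where $R_t=G_tH_t/H_{t-1}$. We use them to define conditional expectations under $\pi$ at every point. Put
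\[
\chi_t^2(x_{1:t-1})=\int(R_t-1)^2\,M_t(x_{1:t-1},dx_t),\qquad \cI=\sum_{t=1}^T\E_\pi\chi_t^2 .
\]
The quantity $\cI$ depends only on $\pi$ and $\mathbb M$, and not on the way the weight is divided among the potentials. Suppose $R_t\le\bar R$ for all $t$. For $0\le r\le\bar R$ we have $(r-1)^2/(2\bar R)\le r\log r-r+1\le(r-1)^2$, so the chain rule gives
\begin{equation}\label{eq:KL}
\KL(\pi\|\mathbb M)\le\cI\le2\bar R\,\KL(\pi\|\mathbb M).
\end{equation}

We consider the filter in Algorithm \ref{alg:pf}. If all weights become zero, it stops resampling and returns $\wh Z=0$ and an arbitrary probability measure $\wh\pi$.

\begin{algorithm}[tb]
\caption{Particle filter}\label{alg:pf}
\DontPrintSemicolon
Start with $N$ empty paths $x^i$ of weight $w_i=1/N$\;
\For{$t=1,\dots,T$}{
extend the paths independently using $M_t$ and multiply each $w_i$ by $G_t(x^i)$\tcp*{Propagate}
if $t<T$, resample\;}
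\Return{$\wh Z=\sum_iw_i$ and $\wh\pi=\sum_iw_i\delta_{x^i}/\wh Z$}\;
\end{algorithm}

Let $\cF_t$ be the history of the filter at the end of step $t$. At that moment define
\[
u_i=w_iH_t(x^i),\qquad\mu_t=\sum_iu_i\delta_{x^i},\qquad S_t=\sum_iu_i,\qquad Q_t=\sum_iu_i^2 .
\]
Propagation multiplies $u_i$ by $R_t(x^i)$. So for every resampling scheme with property (i), every function $\varphi\ge0$ and all $s\le t$,
\begin{equation}\label{eq:unb}
\E\big(\mu_t(\varphi)\,\big|\,\cF_s\big)=\mu_s\big(\E_\pi(\varphi\mid x_{1:s})\big).
\end{equation}
In particular, $S_t$ is a martingale from $S_0=1$ to $S_T=\wh Z/Z$. The conditional variance that it receives from propagation at step $t$ is
\[
V_t=\sum_iu_i^2\chi_t^2(x^i),
\]
where the particles are taken at the end of step $t-1$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and resample at every step by Algorithm \ref{alg:ct} with $\eta\ge5\kappa$. Let $\rho=\eta\kappa/N$. Then, for all $N$ and $T$ and every function $f$ of the path with values in $[0,1]$,
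\begin{align}
\E\min\big\{1,(\wh Z/Z-1)^2\big\}&\le12\rho\,\cI,\label{eq:a}\\
\E\big(\wh\pi(f)-\pi(f)\big)^2&\le\rho\,(30\,\cI+3),\label{eq:b}\\
\big|\E\wh\pi(f)-\pi(f)\big|&\le\rho\,\big(20\,\cI+3\sqrt{\cI}\big).\label{eq:c}
\end{align}
\end{theorem}

Inequality \eqref{eq:c} bounds the total variation distance between $\pi$ and the law of a path drawn from $\wh\pi$. Taking $\eta=5\kappa$ and using \eqref{eq:KL}, all three errors are below $\varepsilon$ for some
\[
N=O\big(\kappa^2(1+\bar R\,\KL(\pi\|\mathbb M))/\varepsilon\big).
\]
The variance of $\wh Z$ without truncation is treated in Section \ref{sec:opt}.

\begin{proof}
We may assume $\cI<\infty$. Let $f_t=\E_\pi(f\mid x_{1:t})-\pi(f)$ and $F_t=\mu_t(f_t)$. By \eqref{eq:unb}, $F_t$ is a martingale with $F_0=0$. All $f_t$ take values in one interval of length $1$ that contains $0$. Let $\sigma_t^2=\E_\pi((f_t-f_{t-1})^2\mid x_{1:t-1})$, so that $\sum_t\E_\pi\sigma_t^2=\Var_\pi(f)\le1/4$.

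\emph{One step.} Let $a_t$ and $D_t$ be the values of $a$ and $D$ at step $t$, both zero if no resampling takes place. Put $W_t=\kappa^2b_t^2\E(a_t^2D_t\mid\cF_{t-1})$. We claim that
\begin{align}
\E(Q_t\mid\cF_{t-1})+W_t&\le Q_{t-1}+V_t,\label{eq:Q}\\
\Var(S_t\mid\cF_{t-1})&\le V_t+W_t,\label{eq:S}\\
\Var(F_t\mid\cF_{t-1})&\le2V_t+2\sum_iu_i^2\sigma_t^2(x^i)+W_t,\label{eq:F}
\end{align}
with the particles again taken at the end of step $t-1$.

Propagation raises the conditional mean of $\sum_iu_i^2$ by exactly $V_t$. So \eqref{eq:Q} follows from \eqref{eq:gain} with $g_i=H_t(x^i)$. The conditional variances in \eqref{eq:S} and \eqref{eq:F} are sums of a propagation term and a resampling term. Each of the functions $H_t$ and $H_tf_t$ takes values in an interval of length $\kappa b_t$, so by \eqref{eq:noise} both resampling terms are at most $W_t$. This proves \eqref{eq:S}. For the propagation term in \eqref{eq:F}, write
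\[
R_tf_t-f_{t-1}=\min(R_t,1)(f_t-f_{t-1})+(R_t-1)^+f_t-(1-R_t)^+f_{t-1}.
\]
Its square is at most $2R_t(f_t-f_{t-1})^2+2(R_t-1)^2$, whose integral under $M_t$ is $2\sigma_t^2+2\chi_t^2$. This proves \eqref{eq:F}.

\emph{Summing over the steps.} Let $\tau\le T$ be any stopping time. By the Cauchy--Schwarz and Jensen inequalities, $\E Q_\tau\ge\E S_\tau^2/N\ge1/N=Q_0$. Summing \eqref{eq:Q} therefore gives
\begin{equation}\label{eq:key}
\E\sum_{t\le\tau}W_t\le\E\sum_{t\le\tau}V_t .
\end{equation}
Thus the total resampling variance is at most the total propagation variance.

By (iv) and \eqref{eq:A}, the $u_i$ at the end of step $t-1$ are within a factor $\eta\kappa$ of each other. Hence
\begin{equation}\label{eq:u}
\frac{S_{t-1}}{\eta\kappa N}\le u_i\le\rho\,S_{t-1}.
\end{equation}
Now let $\tau$ be the first $t$ with $|S_t-1|>1/2$, or $T$ if there is none. For $t\le\tau$ we have $V_t\le\frac32\rho\,\mu_{t-1}(\chi_t^2)$. By \eqref{eq:unb}, $\E\sum_{t\le\tau}V_t\le\frac32\rho\,\cI$. In the same way, $\E\sum_{t\le\tau}\sum_iu_i^2\sigma_t^2(x^i)\le\frac38\rho$. Together with \eqref{eq:S}--\eqref{eq:key}, this yields
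\begin{equation}\label{eq:stopped}
\E(S_\tau-1)^2\le3\rho\,\cI,\qquad\E F_\tau^2\le\rho\big(\tfrac92\,\cI+\tfrac34\big).
\end{equation}

\emph{Conclusion.} Let $E=\{|S_\tau-1|>1/2\}$. On $E$ we have $1\le4(S_\tau-1)^2$. Outside $E$ we have $\tau=T$, $S_T\ge1/2$ and $\wh\pi(f)-\pi(f)=F_T/S_T$. Treating the two cases separately shows that
\begin{align*}
\min\{1,(S_T-1)^2\}&\le4(S_\tau-1)^2,\\
(\wh\pi(f)-\pi(f))^2&\le4(S_\tau-1)^2+4F_\tau^2,\\
|\wh\pi(f)-\pi(f)-F_\tau|&\le4(S_\tau-1)^2+2|F_\tau|\,|S_\tau-1| .
\end{align*}
The first two lines and \eqref{eq:stopped} give \eqref{eq:a} and \eqref{eq:b}. Since $\E F_\tau=0$, the third line and the Cauchy--Schwarz inequality bound the left side of \eqref{eq:c} by $12\rho\,\cI+\rho\sqrt{54\,\cI^2+9\,\cI}$. This implies \eqref{eq:c}.
\end{proof}

\subsection{Filtering over Long Times}

In filtering problems $\cI$ grows as observations accumulate, but the model forgets its past. The telescoping argument of \cite{DG} then replaces $\cI$ by its value over one block of steps. The number of steps in a block does not matter.

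\begin{corollary}\label{cor:filter}
In the setting of Theorem \ref{thm:main}, let the potentials be positive and let $0=t_0<\dots<t_n=T$. Suppose that, for every $k$, $\E_\pi(\sum_{t_{k-1}<t\le t_k}\chi_t^2\mid x_{1:t_{k-1}})\le J$ and $\E_\pi(f\mid x_{1:t_k})$ takes values in an interval of length $\beta_k>0$. Then
\[
\E\big(\wh\pi(f)-\pi(f)\big)^2\le\rho\,(30J+11)\Big(\sum_{k=1}^n\beta_k\Big)^2 .
\]
\end{corollary}
\begin{proof}
Let $A_k=F_{t_k}/S_{t_k}$, so that $A_0=0$ and $A_n=\wh\pi(f)-\pi(f)$. Condition on $\cF_{t_{k-1}}$ and divide all $u_i$ by $S_{t_{k-1}}$. For $t_{k-1}\le t\le t_k$, the functions $(f_t-A_{k-1})/\beta_k$ take values in one interval of length $1$ that contains $0$. We repeat the proof of \eqref{eq:b} on this block with these functions and with $J$ in place of $\cI$.

The only change is that $Q$ starts from a value of at most $\rho$, by \eqref{eq:u}, instead of from $1/N$. This adds $\rho$ to the right side of \eqref{eq:key} and to both bounds in \eqref{eq:stopped}. Hence $\E(A_k-A_{k-1})^2\le\beta_k^2\rho(30J+11)$, and Minkowski's inequality completes the proof.
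\end{proof}

If $f$ depends only on $x_T$ and the model forgets at a geometric rate per block, then $\sum_k\beta_k$ is bounded uniformly in $T$.

\section{Comparison with All Unbiased Schemes}\label{sec:opt}

We now show that $\cI/N$ is the right order in each individual model. A competing scheme may use the states, the genealogy and even the functions $H_t$. This includes look-ahead resampling \cite{PS} with the exact $H_t$, which makes all $u_i$ equal and so has weight ratio at most $\kappa$. Let
\[
\cJ=\sup_{0\le s<T}\ \sup_{x_{1:s}}\ \E_\pi\Big(\sum_{t>s}\chi_t^2\,\Big|\,x_{1:s}\Big)\ \ge\ \cI .
\]

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:A} and $\cJ<\infty$, and let $v=\Var(\wh Z/Z)$.
\begin{enumerate}[(a)]
\item For the filter of Theorem \ref{thm:main} with $N\ge8\eta\kappa\cJ$,
\[
v\le\frac{6\eta\kappa\,\cI}{N}+22\Big(\frac{\eta\kappa\cJ}{N}\Big)^2 .
\]
\item For every resampling scheme that satisfies (i), (ii) and (iv) with some ratio $\eta'$ at all steps,
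\[
v\ge\frac{\cI}{2\eta'\kappa N}-\Big(\frac{\cJ}{\eta'\kappa N}\Big)^2 .
\]
\item For every resampling scheme that satisfies (i) and (ii), $v\ge N^{-1}\sum_t(\E_\pi\chi_t)^2$.
\end{enumerate}
\end{theorem}

Part (c) is the familiar optimal allocation bound, see for example \cite{AZ}. It equals $\cI/N$ when the $\chi_t$ do not depend on the path. In that case the comparison needs no restriction on the weights of the competitor.

\begin{proof}
In (b) and (c) we may assume $v<\infty$. In (a) this follows from $S_T^2\le NQ_T$, since \eqref{eq:Q} gives $\E Q_t\le(1+\cJ)\E Q_{t-1}$.

Let $Y_t=\mu_{t-1}(\chi_t^2)$ and $K_t=\max_{s\le t}|S_s-1|$. By \eqref{eq:unb}, $\E\sum_tY_t=\cI$ and $\E(\sum_{t>s}Y_t\mid\cF_s)\le\cJ S_s$. Summation by parts, the martingale property and Doob's inequality give
\begin{equation}\label{eq:parts}
\begin{split}
\Big|\E\sum_tS_{t-1}Y_t-\cI\Big|&\le\E\sum_tK_{t-1}Y_t=\E\sum_{s=1}^{T-1}(K_s-K_{s-1})\sum_{t>s}Y_t\\
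&\le\cJ\E(K_{T-1}S_T)\le2\cJ\sqrt{v(1+v)} .
\end{split}
\end{equation}

For (a), combine \eqref{eq:S}, \eqref{eq:key} with $\tau=T$, \eqref{eq:u} and \eqref{eq:parts} to get
\[
v\le2\rho\,\cI+4\rho\cJ\sqrt{v(1+v)}\le2\rho\,\cI+v/2+8(\rho\cJ)^2(1+v).
\]
As $\rho\cJ\le1/8$, this gives $\frac38v\le2\rho\,\cI+8(\rho\cJ)^2$.

For every scheme with property (i) we have $v\ge\E\sum_tV_t$. Part (c) follows from $V_t\ge\mu_{t-1}(\chi_t)^2/N$, Jensen's inequality and \eqref{eq:unb}.

For (b), put $\rho'=1/(\eta'\kappa N)$. As in \eqref{eq:u}, $V_t\ge\rho'S_{t-1}Y_t$. If $v\le1$, then \eqref{eq:parts} gives
\[
v\ge\rho'\cI-2\rho'\cJ\sqrt{2v}\ge\rho'\cI-v-2(\rho'\cJ)^2,
\]
which is the claim. If $v>1$ there is nothing to prove, because $\rho'\cI/2-(\rho'\cJ)^2\le1/16$.
\end{proof}

\section{Equal Weights Lose the Monte Carlo Rate}\label{sec:equal}

An \emph{equal-weight filter} is a version of Algorithm \ref{alg:pf} that decides at each step $t<T$ whether to resample. If it does, it returns $N$ particles of weight $N^{-1}\sum_iw_i$, and (i) holds conditionally on the decision. Otherwise it leaves the particles as they are. The decision and the joint law of the offspring counts may depend measurably on $N$, $T$, the kernels, the functions $G_1,\dots,G_t$ and the whole history of the particles. They may not depend on later potentials. This covers multinomial, residual, stratified, systematic and pivotal resampling, with any ordering of the particles and any trigger.

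\begin{theorem}\label{thm:equal}
There are constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ and every equal-weight filter, there is a model with finite state spaces, $\kappa=4$, $\bar R=3$, $\cI\le2$ and $T=O(N\log N)$ in which
\[
\E\min\big\{1,(\wh Z/Z-1)^2\big\}\ge c\,(N\log N)^{-2/3}.
\]
\end{theorem}

In all these models, chopthin with $\eta=20$ has error $O(1/N)$ by Theorem \ref{thm:main}. The proof uses two kinds of lineages. Those of one kind die out unless the filter resamples often, and those of the other kind die out if it does.

\begin{proof}
Throughout, $N$ is large, and the $o(1)$ terms do not depend on the filter. Put
\[
K=\lceil3\log_2N\rceil,\quad p=\frac1{3K},\quad T=NK+2,\quad\varepsilon=(p/N)^{2/3},\quad\ell=N\varepsilon .
\]
Then $1/\varepsilon=N/\ell$ and $p^2/\varepsilon=\ell^2$. We draw the model at random and show that the average error is at least a constant times $\varepsilon$.

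\emph{The model.} Let $A$ and $B$ be disjoint sets of $N$ labels each. The state $X_1$ is a label with law $\nu$, where $\nu(x)=(1-p)/N$ on $A$ and $\nu(x)=p/N$ on $B$. The states $X_2,\dots,X_T$ are independent and uniform on $\{0,2\}$. Divide the times $2,\dots,T-1$ into $N$ blocks of $K$ consecutive steps, one for each label in $B$.

For $x\in A$ and $1\le t<T$, draw $\xi_{x,t}$ independently and uniformly from $[1,2]$. Set $\xi_{x,0}=1$, and set $\xi_{x,t}=1$ for $x\in B$. Draw independent fair signs $\sigma_0$ and $\sigma_x$, $x\in A\cup B$, and let $g(x)=1+(\sigma_x+\sigma_01_B(x))/4$. For a path with label $x$ and for $t<T$, define
\[
G_t=\begin{cases}\xi_{x,t}/\xi_{x,t-1}&\text{if }x\in A,\\ X_t&\text{if $x\in B$ and $t$ is in the block of $x$},\\1&\text{otherwise},\end{cases}
\qquad\text{and}\qquad G_T=\frac{g(x)}{\xi_{x,T-1}} .
\]
Then $Z=\nu(g)\in[1/2,3/2]$. For $1\le t<T$ we have $ZH_t=g(x)/\xi_{x,t}\in[3/8,3/2]$, so \eqref{eq:A} holds with $\kappa=4$. Further, $R_1=g/Z\le3$ and $\chi_1^2\le1$. For $t\ge2$ we have $R_t=X_t$ if $x\in B$ and $t$ is in the block of $x$, and $R_t=1$ otherwise. Hence $\cI\le1+K\pi(X_1\in B)\le1+3pK=2$.

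\emph{Masses of the labels.} During step $t<T$, once the particles have been propagated, let $m(x)$ be the total weight of the particles with label $x$, divided by $\xi_{x,t}$. We reveal the $\xi_{x,t}$ at step $t$ and treat propagation and resampling as separate moves. Then every $m(x)$ is a non-negative martingale with mean $\nu(x)$, and $m(A\cup B)$ starts from $1$. For $x\in A$, the mass $m(x)$ changes only when the filter resamples. Call $x$ \emph{alive} if $m(x)>0$. A label that has died stays dead.

Let $d=m-\nu$ at the end of step $T-1$. Then $d$ is independent of the signs, and
\[
\wh Z-Z=d(A\cup B)+\tfrac14\sigma_0d(B)+\tfrac14\sum_x\sigma_xd(x).
\]
Put $\Delta=d(A\cup B)^2+d(B)^2+\sum_xd(x)^2$. Given $d$, the variable $|\wh Z-Z|$ is distributed as the absolute value of a Rademacher sum with variance at least $\Delta/16$. The fourth moment of such a sum is at most three times its squared variance. By the Paley--Zygmund inequality, $(\wh Z-Z)^2\ge\Delta/32$ with conditional probability at least $1/12$. As $Z\le3/2$, it suffices to prove that
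\begin{equation}\label{eq:goal}
\E\min\{1,\Delta\}\ge\frac{\varepsilon}{160\Lambda},\qquad\text{where }\Lambda=2+\frac{256}{\gamma},\quad\gamma=\frac1{208}.
\end{equation}
Suppose that \eqref{eq:goal} fails. We describe four events that then occur together with probability at least $9/10-o(1)$.

\emph{Event 1: $m(A\cup B)$ stays in $[1/2,3/2]$.} The variable $d(A\cup B)$ has mean zero and is at least $-1$. By Doob's inequality, the event fails with probability at most
\[
2\E|d(A\cup B)|=4\E\,d(A\cup B)^-\le4\big(\E\min\{1,\Delta\}\big)^{1/2}=o(1).
\]

\emph{Event 2: at the end of step $T-1$, at least $\Lambda N/\ell$ labels of $A$ and at least $\ell^2$ labels of $B$ are alive.} By Markov's inequality, $\Delta\le\varepsilon/(16\Lambda)$ with probability at least $9/10$. Since $\sqrt\varepsilon=o(p)$, this implies $m(A)\ge1/2$ and $m(B)\ge p/2$. Let $n_A$ and $n_B$ be the numbers of living labels. Applying the Cauchy--Schwarz inequality to the sum of $d(x)$ over these labels gives
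\[
\sqrt{n_A\Delta}\ge\frac12-\frac{n_A}N,\qquad\sqrt{n_B\Delta}\ge p\Big(\frac12-\frac{n_B}N\Big).
\]
Thus $n_A\ge\min(N/4,\Lambda/\varepsilon)=\Lambda N/\ell$ and $n_B\ge\min(N/4,\Lambda p^2/\varepsilon)\ge\ell^2$.

\emph{Event 3: the filter resamples at least $n_B$ times.} Suppose that $x\in B$ survives although there is no resampling during its block. Then one of the $N$ particle indices has drawn the value $2$ at all $K$ steps of that block. The probability that this happens for some index and some block is at most $N^22^{-K}\le1/N$. The blocks are disjoint, so otherwise Event 3 occurs.

\emph{Event 4: the expected offspring counts are never mostly close to integers.} Let $y_x=Nm(x)$ after the propagation at step $t$, and let $A_t=\{x\in A:1/4\le y_x\le\ell-3\}$. Say that step $t$ is \emph{spread} if, for every $\omega\in[1/2,3]$, at least half of the labels $x\in A_t$ satisfy
\begin{equation}\label{eq:spread}
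\operatorname{dist}(y_x\xi_{x,t}/\omega,\mathbb Z)\ge\gamma .
\end{equation}
Event 4 is that every step $t<T$ with $|A_t|\ge N/\ell$ is spread.

The $y_x$, $x\in A$, are independent of the $\xi_{x,t}$ of the same step, so we may condition on them. Fix $\omega$ and $x\in A_t$. Then $y_x\xi_{x,t}/\omega$ is uniform on $[\lambda,2\lambda]$ for some $\lambda\ge1/12$. It lies within $2\gamma$ of an integer with probability at most $4\gamma(\lambda+1)/\lambda\le1/4$. By Hoeffding's inequality, this happens for more than half of $A_t$ with probability at most $\exp(-|A_t|/8)$. As $y_x\xi_{x,t}\le2\ell$, it is enough to let $1/\omega$ run through a grid of mesh $\gamma/(2\ell)$. So Event 4 fails with probability $O(T\ell)\exp(-N/(8\ell))=o(1)$.

\emph{The contradiction.} Call step $t$ \emph{costly} if it is spread, the filter resamples, and just before it does so $m(A\cup B)$ has never left $[1/2,3/2]$ and at least $\Lambda N/\ell$ labels of $A$ are alive. Consider a resampling that meets the last two conditions. At this and at every earlier resampling, the total weight $\omega=\sum_iw_i$ lies in $[1/2,3]$, and the new value of $y_x$ is an integer multiple of $\omega/\xi_{x,t}\in[1/4,3]$. Every living label of $A$ therefore has $y_x\ge1/4$. Since $\sum_xy_x\le3N/2$, at most $2N/\ell$ labels have $y_x>\ell-3$. Hence $|A_t|\ge(\Lambda-2)N/\ell$. It follows that there are at least $\ell^2$ costly steps when Events 1--4 all occur.

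Now let $\varphi(y)=((\ell-y)^+)^2$ and $\Psi=\sum_{x\in A}\varphi(Nm(x))$. As $\varphi$ is convex, $\Psi$ is a submartingale. We have $\ell^2-2\ell y\le\varphi(y)\le\ell^2$ for $y\ge0$, so the expected total increase of $\Psi$ is at most $2\ell N$.

At a costly step, take $x\in A_t$ that satisfies \eqref{eq:spread}, and put $z=y_x\xi_{x,t}/\omega$. The new value of $y_x$ has mean $y_x$ and lies on the lattice $(\omega/\xi_{x,t})\mathbb Z$. The piecewise linear interpolant of $\varphi$ on this lattice is convex, and both lattice neighbours of $y_x$ are at most $\ell$. By Jensen's inequality for the interpolant, the conditional mean of $\varphi(y_x)$ rises by at least
\[
(\omega/\xi_{x,t})^2\{z\}(1-\{z\})\ge\gamma/32 .
\]
So each costly step raises the conditional mean of $\Psi$ by at least $(\Lambda-2)N\gamma/(64\ell)=4N/\ell$. The expected number of costly steps is therefore at most $\ell^2/2$. The probability of at least $\ell^2$ costly steps is then at most $1/2$, whereas we showed it to be at least $9/10-o(1)$. This proves \eqref{eq:goal}.
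\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{How large does $\eta$ have to be?}

The condition $\eta\ge5\kappa$ cannot be weakened by more than the factor $5$. In the following example, no scheme with properties (i)--(iv) and $\eta<\kappa$ has an error bounded by a multiple of $\cI$.

\begin{example}
Let $T=2$, $N\ge2$ and $1\le\eta<\kappa$. Let $X_1$ be uniform on $\{1,\kappa\}$, and let $G_1=X_1$ and $G_2=1/X_1$. Then \eqref{eq:A} holds, $Z=1$ and $\cI=0$. With positive probability, exactly one particle has $X_1=1$. By (iii), $\wh Z=1$ only if the offspring of this particle have total weight $1/N$. By (ii) and (iv), the other offspring then carry at most $(N-1)\eta/N$, while (iii) requires $(N-1)\kappa/N$. So $\wh Z\ne Z$ with positive probability.
\end{example}

\subsection{What if the look-ahead ratio is unbounded?}

Theorem \ref{thm:main} depends on the intermediate potentials only through $\kappa$. This lets us extend it to models in which \eqref{eq:A} fails on rare paths.

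\begin{corollary}\label{cor:tail}
In any model, set $R_t=1$ where $H_{t-1}=0$. Choose $\kappa\ge1$ and $b_t>0$, and let
\[
\delta=\sum_{t=1}^{T-1}\Prob\big(H_t(X_{1:t})\notin[b_t,\kappa b_t]\big),
\]
where in the $t$th term $X_{1:t-1}$ is drawn from $\pi$ and $X_t$ from $M_t$. If $\eta\ge5\kappa$, then \eqref{eq:a} and \eqref{eq:b} hold with $2\eta\kappa N\delta$ added to their right sides.
\end{corollary}
\begin{proof}
For $0<t<T$, let $H_t'$ be the point of $[b_t,\kappa b_t]$ nearest to $H_t$. Let $H_0'=1$ and $H_T'=1/Z$. The potentials $G_t'=R_tH_{t-1}'/H_t'$ define a model with the same $Z$, $\pi$ and $\cI$. Its look-ahead functions are the $H_t'$, so it satisfies \eqref{eq:A}.

Couple the two filters so that they agree until a path with $H_t\ne H_t'$ is proposed. Define $\tau$ and $E$ for the modified filter as in the proof of Theorem \ref{thm:main}. For $t\le\tau$, \eqref{eq:u} gives $1\le2\eta\kappa Nu_i$. By \eqref{eq:unb}, the expected number of such proposals up to time $\tau$ is at most $2\eta\kappa N\delta$. If there is none and $E$ does not occur, the two outputs coincide. The claim follows, because both losses are at most $1$, and this is the only fact about them that the proof of Theorem \ref{thm:main} used on $E$.
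\end{proof}

For example, suppose that $\Prob(|\log H_t-c_t|>y)\le2\exp(-y^2/(2s^2))$ for all $t$ and $y$ and some constants $c_t$. Take $\log\kappa=2s\sqrt{2\log(N^2T)}$ and $\eta=5\kappa$. The left side of \eqref{eq:a} is then at most $\kappa^2(60\,\cI+20)/N$, and $\kappa^2$ grows more slowly than any power of $NT$.

\subsection{Why pivotal thinning?}

The proof needs \eqref{eq:noise}, and this fails for systematic sampling. The following example adapts one in \cite{DCM}.

\begin{example}
Let $L$ consist of $2n$ particles with $h_i=1/2$, and let $g_i$ alternate between $0$ and $1$ along $L$. Systematic sampling keeps either all odd or all even positions. The variance in \eqref{eq:noise} is then $a^2n^2/4$, whereas $a^2D=a^2n$.
\end{example}

The systematic sampling in the chopping step is harmless, as it does not affect the total weight of the offspring of any particle. Replacing systematic sampling in order to obtain theoretical results was already suggested in \cite{GL}.

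\section{Summary}

We have shown that chopthin with pivotal thinning and a wide enough weight ratio adds no more variance over a run than propagation does. The number of particles that it needs is governed by the divergence of the target from the proposal, whatever the number of steps. Up to a factor that depends only on the ratios, no unbiased scheme with bounded weight ratio has a smaller leading variance, even if it knows the future potentials. Schemes that resample to equal weights cannot attain the Monte Carlo rate uniformly over the same models.

The constants have not been optimised, and we do not know whether the factor $\eta\kappa$ in Theorem \ref{thm:main} or the exponent $2/3$ in Theorem \ref{thm:equal} is sharp. The Gaussian models simulated in \cite{GL} do not satisfy \eqref{eq:A}, so our results do not predict the size of the gains observed there. It would be useful to have a rule that learns a suitable $\eta$ during the run.

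\end{document}
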